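# A Tail-Recursion Proof of Size Invariance for Subgraph Density Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph densities extrapolate across graph sizes because two graphs drawn from the same graphon have nearly equal densities. Bevilacqua, Zhou and Ribeiro (2021) quantify this with an exponential bound, which they prove using a martingale and Azuma's inequality. In this work we prove their theorem, with a slightly better exponent, without calling on any concentration inequality. We combine the two graphs into one nonnegative sum of mean one, and a single chain of inequalities gives a recursion for its tail, of the type introduced by Arratia and Baxendale (2015). Summing an arithmetic progression then finishes the proof.

## 1. Introduction

A graph classifier trained on graphs of one size is often deployed on graphs of another. Bevilacqua et al. (2021) model this shift by letting a graphon determine the label while an environment determines the size. Their main theorem says that the vector of induced subgraph densities barely changes with the environment, outside an event of exponentially small probability.

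Their proof follows Lovász and Szegedy (2006). It builds a vertex-exposure martingale for each graph, applies Azuma's inequality, and compares both graphs with a common limit. Shorter standard arguments quote the inequality of McDiarmid (1989) or use the blocking method of Hoeffding (1963). In all three, the exponential decay comes from a quoted result, whose own proof estimates a moment generating function and optimizes a parameter. *Does the theorem need any of this? Can the two graphs be compared directly, using only the independence of disjoint vertex sets?*

**Contributions.**

1. We prove Theorem 1 of Bevilacqua et al. (2021) under its original hypotheses, including vertex attributes, and with no loss in the constants. The proof uses no martingale, generating function or higher moment. Its only analytic input is that $2^x\le 1+x$ on $[0,1]$.
2. We treat the training and test graphs together. This removes the limiting density and the triangle inequality from the argument, and it applies whether the two graphs share their noise or not.

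The complete proof is in Appendices A and B.

## 2. Training and Test Graphs: The Random Graph Model

**Causal model.** We recall the part of the model of Bevilacqua et al. (2021) that their theorem uses. The target label plays no role. Let $W:[0,1]^2\to[0,1]$ be a random symmetric measurable function, and let $E^{\rm tr},E^{\rm te}$ be random environments. Deterministic functions $\eta$ and $g_X$ assign sizes and discrete attributes.

**Definition 1 (Training graph $\mathcal G^{\rm tr}$).** Let the noise variables $U_v$ and $Z_{u,v}=Z_{v,u}$, indexed by positive integers $u\ne v$, be uniform on $[0,1]$. They are independent of each other and of $(W,E^{\rm tr},E^{\rm te})$. The training graph has vertices $1,\dots,N^{\rm tr}$, where $N^{\rm tr}=\eta(E^{\rm tr})$. Its adjacencies and attributes are
$$
A^{\rm tr}_{u,v}=\mathbb 1\big(Z_{u,v}>W(U_u,U_v)\big),\qquad X^{\rm tr}_v=g_X\big(E^{\rm tr},W(U_v,U_v)\big).
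$$

**Definition 2 (Test graph $\mathcal G^{\rm te}$).** The test graph is built by the same rules from the same $W$, with $E^{\rm te}$ in place of $E^{\rm tr}$. It has $N^{\rm te}=\eta(E^{\rm te})$ vertices.

In the original twin-network model, the test graph reuses the training noise. We also allow the family $(U_v)$, the family $(Z_{u,v})$, or both, to be redrawn independently for the test graph.

**Notation.** A superscript $*$ stands for either tr or te. We write $[n]=\{1,\dots,n\}$ and $(n)_r=n!/(n-r)!$. If the sizes are random, all probabilities are conditional on them.

## 3. E-Invariance from a Tail Recursion

In this section we state the tail estimate behind our proof, and then explain how it yields approximate environment invariance (E-invariance).

**Removing the dependent terms.** Consider a sum of nonnegative terms. Suppose that, for each term, we can make the sum independent of that term by removing an amount of at most $b$. Then the computation that proves Markov's inequality bounds the tail at $s$ by a fraction of the tail at $s-b$. Repeating it gives exponential decay.

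**Proposition 1 (Tail Recursion).** *Let $R=\sum_i\xi_i$ be a finite sum of nonnegative random variables with $\mathbb E R=1$, and let $b>0$. Suppose that for each $i$ there is a random variable $R_i$, independent of $\xi_i$, with $R-b\le R_i\le R$. Then, for $0<\epsilon<1$,*
$$
{\rm P}(R>1+\epsilon)\le 2^{-\epsilon^2/(2b)}.
$$

Proposition 1 is a weak form of the product bound of Arratia and Baxendale (2015). Appendix A proves it from scratch.

### 3.1. Two Graphs as One Sum

Let $\mathcal F_{\le k}$ be the set of connected vertex-attributed graphs with at most $k$ vertices, and let $F\in\mathcal F_{\le k}$ have vertex set $[r]$. For an injection $\phi:[r]\to[N^*]$, let $I^*_\phi$ be the indicator that $\phi$, as a map from $F$ to $\mathcal G^*$, preserves edges, non-edges and attributes. The induced homomorphism density and the representation are
$$
t_{\rm ind}(F,\mathcal G^*)=\frac1{(N^*)_r}\sum_\phi I^*_\phi,
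\qquad
\Gamma_{\text{1-hot}}(\mathcal G^*)=\big(t_{\rm ind}(F,\mathcal G^*)\big)_{F\in\mathcal F_{\le k}}.
$$

A difference of two densities has terms of both signs, so Proposition 1 does not apply to it directly. We therefore add one, counting *successes in training and failures in test*:
$$
R:=1+t_{\rm ind}(F,\mathcal G^{\rm tr})-t_{\rm ind}(F,\mathcal G^{\rm te})
=\sum_{\phi}\frac{I^{\rm tr}_\phi}{(N^{\rm tr})_r}+\sum_{\psi}\frac{1-I^{\rm te}_\psi}{(N^{\rm te})_r}.
\tag{1}
$$
Here $\phi$ and $\psi$ range over the injections of $[r]$ into $[N^{\rm tr}]$ and $[N^{\rm te}]$, respectively. Every term is now nonnegative and involves only $r$ vertices.

**Erdős–Rényi example.** Let $W$ be constant, omit attributes, and let $F$ be a triangle. Then $R$ is the fraction of training triples that form triangles plus the fraction of test triples that do not. Its mean is one for every edge probability. Discarding all triples that meet a given triple lowers $R$ by at most $9/N^{\rm tr}+9/N^{\rm te}$, and what remains is independent of the edges inside the given triple. The general case works in the same way.

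### 3.2. The Approximate E-Invariance Theorem

**Theorem 1 (Approximate E-invariance).** *Let $\mathcal G^{\rm tr}$ and $\mathcal G^{\rm te}$ follow Definitions 1 and 2. Suppose that $g_X(e,\cdot)=g_X(e^\dagger,\cdot)$ for every training environment $e$ and test environment $e^\dagger$. Let $1\le k\le\min(N^{\rm tr},N^{\rm te})$ be an integer, let $0<\epsilon<1$, and put $b=k^2/N^{\rm tr}+k^2/N^{\rm te}$. Then*
$$
{\rm P}\big(\|\Gamma_{\text{1-hot}}(\mathcal G^{\rm tr})-\Gamma_{\text{1-hot}}(\mathcal G^{\rm te})\|_\infty>\epsilon\big)\le 2|\mathcal F_{\le k}|\,2^{-\epsilon^2/(2b)}.
\tag{2}
$$
*In particular, this probability is at most*
$$
2|\mathcal F_{\le k}|\left(\exp\Big(-\frac{\epsilon^2N^{\rm tr}}{8k^2}\Big)+\exp\Big(-\frac{\epsilon^2N^{\rm te}}{8k^2}\Big)\right).
\tag{3}
$$

Bound (3) is Theorem 1 of Bevilacqua et al. (2021). Bound (2) improves its dominant exponent by a factor between $2\ln 2$ and $4\ln2$, depending on the ratio of the sizes. The hypothesis on $g_X$ is used only to show that the sum in (1) has mean one.

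## 4. Related Work

**Concentration of subgraph densities.** The martingale argument is due to Lovász and Szegedy (2006, Theorem 2.5). Bevilacqua et al. (2021) extend it to induced, attributed densities. The bounded differences version appears, for example, in Haupt et al. (2017). Azizpour et al. (2026) give a two-graph bound with effective sample size $\lfloor N/k\rfloor$.

**Blocking and coloring.** Hoeffding (1963) writes a U-statistic as an average of sums of independent terms and applies Jensen's inequality. Janson (2004) and Ke (2026) extend this through colorings, and Ai et al. (2026) replace $\lfloor N/k\rfloor$ by $N/k$ for finite populations. These arguments all estimate a moment generating function.

**Size biasing.** Ghosh and Goldstein (2011) derive concentration from bounded size-bias couplings. The work closest to ours is Arratia and Baxendale (2015, Lemma 2.1 and Theorem 1.1). Given such a coupling with bound $c$, they prove $x\,{\rm P}(X\ge x)\le \mathbb E[X]\,{\rm P}(X\ge x-c)$ and iterate it. The recursion and its iteration are their ideas. Removing the terms that depend on a given term is also an old device (Chen, 1975; Janson, 1990), and it lets us avoid constructing a coupling. Our contribution is the reduction (1), together with the observation that these ideas then give the whole theorem, constants included, in a few lines. We are not aware of an earlier proof of it by this route.

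**Moment methods.** Janson et al. (2004) and Hązła and Holenstein (2015) bound upper tails of subgraph counts without generating functions. They estimate a high moment by adding one copy of the subgraph at a time and tracking overlaps. Our count of overlapping copies is in the same spirit, but it involves only one fixed copy.

## 5. Comparison of Proofs

Table 1 lists what each proof needs once its quoted inequalities are written out. All four end with a union bound over $\mathcal F_{\le k}$.

*Table 1. Ingredients of self-contained proofs of bound (3).*

| Proof | Handling of dependence | Source of exponential decay | Comparison of the graphs |
|---|---|---|---|
| Azuma | Exposure martingale and a bound on its increments | Conditional exponential moment bound, tower property, Chernoff optimization | Triangle inequality |
| McDiarmid | Noise grouped by vertex, then a Doob martingale | Conditional Hoeffding lemma, tower property, Chernoff optimization | Triangle inequality |
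| Blocking | Average over permutations of sums over disjoint blocks | Jensen's inequality, Hoeffding's lemma, Chernoff optimization | Triangle inequality |
| This work | Discard the terms meeting one vertex set | Chain (4) below and an arithmetic progression | Built into (1) |

The heavier tools do give sharper exponents than either (2) or (3). For a one-sided deviation $\delta$ of a single density in an $N$-vertex graph, bounded differences gives $\exp(-2\delta^2N/k^2)$ and blocking gives $\exp(-2\delta^2\lfloor N/k\rfloor)$. Our gain over them is in simplicity only.

## 6. Conclusions

In this work we derived the approximate E-invariance of subgraph densities from three facts. Expected densities do not depend on the graph size, disjoint vertex sets carry independent noise, and few $k$-tuples meet a given $k$-set. Once the two graphs are written as one nonnegative sum, a tail recursion turns these facts into the exponential bound.

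---

# Supplementary Material

## A. Proof of Proposition 1

**Proposition 1 (restated).** *Let $R=\sum_i\xi_i$ be a finite sum with $\xi_i\ge0$ and $\mathbb ER=1$, and let $b>0$. If each $\xi_i$ is independent of some $R_i$ with $R-b\le R_i\le R$, then ${\rm P}(R>1+\epsilon)\le2^{-\epsilon^2/(2b)}$ for $0<\epsilon<1$.*

*Proof.* For every $s>0$,
$$
s\,{\rm P}(R>s)\;\le\;\sum_i\mathbb E\big[\xi_i\,\mathbb 1(R>s)\big]\;\le\;\sum_i\mathbb E[\xi_i]\,{\rm P}(R_i>s-b)\;\le\;\mathbb E[R]\,{\rm P}(R>s-b).
\tag{4}
$$
The middle step holds because $R>s$ forces $R_i>s-b$, an event independent of $\xi_i\ge 0$. The last step uses $R_i\le R$.

Put $q(x)={\rm P}(R>1+x)$. On $[0,1]$ the convex function $2^x$ lies below its chord $1+x$, so (4) with $s=1+x$ gives
$$
q(x)\le2^{-x}\,q(x-b)\qquad(0\le x\le1).
$$
Apply this at $x=\epsilon,\ \epsilon-b,\ \dots,\ \epsilon-\lfloor\epsilon/b\rfloor b$. This arithmetic progression has more than $\epsilon/b$ terms. Its average is at least $\epsilon/2$, since its last term is nonnegative. Its sum is therefore at least $\epsilon^2/(2b)$. As $q\le1$ everywhere, we get $q(\epsilon)\le2^{-\epsilon^2/(2b)}$. ∎

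## B. Proof of Theorem 1

**Theorem 1 (restated).** *Assume Definitions 1 and 2, with $g_X$ the same in the training and test environments. Let $1\le k\le\min(N^{\rm tr},N^{\rm te})$, $0<\epsilon<1$ and $b=k^2/N^{\rm tr}+k^2/N^{\rm te}$. Then bounds (2) and (3) hold.*

*Proof.* The bounds depend on $W,E^{\rm tr},E^{\rm te}$ only through the sizes, so we may condition on these three variables. Fix $F\in\mathcal F_{\le k}$ with $r\le k$ vertices. We check that the nonnegative sum $R$ in (1) satisfies the hypotheses of Proposition 1.

*Mean.* Both graphs use the same edge rule and the same attribute rule. Hence the attributed graph induced on an ordered $r$-tuple of distinct vertices has the same law for every tuple in either graph. All the indicators $I^*_\phi$ thus have the same mean, and $\mathbb ER=1$.

*Independence.* Take a term $\xi_i$ of (1), and let $S$ be the image of its injection. Obtain $R_i$ from $R$ by discarding, from both sums, every term whose injection has image meeting $S$. The term $\xi_i$ is a function of noise variables with all indices in $S$, while $R_i$ is a function of noise variables with no index in $S$. So they are independent.

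*Amount discarded.* Each of the $r$ values of a uniformly random injection $[r]\to[N^*]$ is uniform on $[N^*]$. The fraction of injections whose image meets $S$ is therefore at most $r|S|/N^*\le k^2/N^*$. The sum for $\mathcal G^*$ has $(N^*)_r$ terms, each at most $1/(N^*)_r$, so it loses at most $k^2/N^*$. Thus $R-b\le R_i\le R$.

Proposition 1 now gives
$$
{\rm P}\big(t_{\rm ind}(F,\mathcal G^{\rm tr})-t_{\rm ind}(F,\mathcal G^{\rm te})>\epsilon\big)\le2^{-\epsilon^2/(2b)}.
$$
The same holds with the two graphs exchanged. A union bound over both orders and all $F\in\mathcal F_{\le k}$ proves (2).

Finally, let $n=\min(N^{\rm tr},N^{\rm te})$. Then $b\le2k^2/n$, so
$$
2^{-\epsilon^2/(2b)}\le4^{-\epsilon^2n/(8k^2)}\le\exp\Big(-\frac{\epsilon^2n}{8k^2}\Big).
$$
The right side is one of the two exponentials in (3), which proves (3). ∎

## C. Other Couplings of the Two Graphs

This appendix is not needed for Theorem 1. It shows that the same recursion gives (3) even outside the model, when the two graphs have the stated laws given $(W,E^{\rm tr},E^{\rm te})$ but are coupled arbitrarily.

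Condition as before. Let $T=t_{\rm ind}(F,\mathcal G^*)$, $p=\mathbb ET$, $c=k^2/N^*$ and $q(x)={\rm P}(T>p+x)$. Chain (4) does not require mean one, so discarding terms as in Appendix B gives $(p+x)\,q(x)\le p\,q(x-c)$ for $x>0$.

If $p+x\le1$, then $p/(p+x)\le1-x\le e^{-x}$. If $p+x>1$, then $q(x)=0$. Hence $q(x)\le e^{-x}q(x-c)$ for all $x>0$, and trivially also for $x=0$. The progression argument of Appendix A yields
$$
q(\epsilon/2)\le\exp\Big(-\frac{\epsilon^2N^*}{8k^2}\Big).
$$
Applying this to $1-T$, the average of the complementary indicators, bounds the lower tail in the same way. The two densities share the mean $p$, so they can differ by more than $\epsilon$ only if one of them is more than $\epsilon/2$ away from $p$. A union bound over the two graphs, the two tails and all $F$ gives (3).
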